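# A simple convergence proof for Bernstein polynomial hazard estimators from right-censored data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bernstein polynomials; Censored data; Concave likelihood; Hellinger distance; Sieve

## Abstract

Osman and Ghosh (2012) estimate a hazard function by maximum likelihood over Bernstein polynomials of order $m$. We give an elementary proof of their one-sample consistency and rate theorems, with the conditions on $m$ corrected. The hazard is assumed positive and continuous on a fixed follow-up interval, and the censoring time is independent with an arbitrary continuous distribution. There are three conclusions: (i) the estimator is strongly Hellinger consistent if $m\to\infty$ and $m\log n=o(n^2)$; (ii) if the derivative of the hazard is Hölder continuous with exponent $\alpha\in(0,1]$, their rate $n^{-(1+\alpha)/(3+2\alpha)}$ holds almost surely, with no logarithmic loss, for $m\asymp n^\kappa/\log n$, where $\kappa=2/(3+2\alpha)$; and (iii) for $0<\alpha<1$, these are the only orders $m=O(n^\kappa)$ for which that rate holds in general. In particular, their printed condition $m=o(n^\kappa)$ is not sufficient. The proof of (i) and (ii) uses a Legendre expansion and one comparison of volumes, and needs no entropy bound, chaining or general sieve theorem.

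## 1. Introduction

Nonnegative combinations of Bernstein basis polynomials form a convenient hazard model, because the log-likelihood of right-censored data is concave in the coefficients. Osman and Ghosh (2012) proposed the resulting sieve estimator and stated two theorems about it, one on consistency and one on the Hellinger rate. For the first they appeal to Geman and Hwang (1982). For the second they combine the chaining theorem of Shen and Wong (1994) with the entropy estimate of Kolmogorov and Tikhomirov (1959) for Hölder balls.

The second argument has a gap. It bounds the entropy of the sieve by that of a fixed Hölder ball, but the Hölder assumption restricts only the true hazard, and the sieves are not even uniformly bounded. Counting parameters does not repair this, since the squared rate is of order about $\sqrt m/n$ rather than $m/n$. We know of no other proof of the theorem.

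Several earlier results are close to our approach. Ghosal (2001) obtained rates for Bernstein density estimators by entropy methods. Newman and Rivlin (1976) showed that $t^m$ can be approximated within $1/n$ by a polynomial of degree $O(\sqrt{m\log n})$. The same scale governs the binomial mixture problem of Vinayak et al. (2019), who bound the Bernstein coefficients of low-degree polynomials; their Proposition 4.2 is the nearest precedent for our Lemma 4. We obtain the approximation results we need from the eigenvalues of the Bernstein–Durrmeyer operator, found by Derriennic (1981). For Gaussian mixtures, Chen and Wu (2026), Hundrieser and Manole (2026) and Wang and Li (2026) have recently derived sharp or nearly sharp rates for maximum likelihood from polynomial approximation and local bracketing entropy.

Our probabilistic step also uses known devices. Integrating a likelihood over a shrunken copy of a convex set is the idea behind the analysis of universal portfolios by Blum and Kalai (1999). Compton et al. (2026) use the convexity of Hellinger balls in a related way to bound local entropy. Localization by concavity is standard (e.g., Hjort and Pollard, 1993), as is averaging with a fixed function to keep likelihood ratios away from zero (Birgé and Massart, 1993; van de Geer, 2000).

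In this paper both theorems follow from one inequality, which rests on two observations. First, every member of the sieve is within $1/n$ of a polynomial of degree $O(\sqrt{m\log n})$. Second, a concave log-likelihood that is large at one point is large on average over a set of appreciable volume, and Markov's inequality rules this out far from the truth. The only outside tools are textbook ones: the inequalities of Jensen, Markov, Chernoff and Doob, the approximation theorems of Bernstein and Jackson, and the supremum norm of a Legendre polynomial.

Section 2 describes the model and Section 3 states the two theorems. Section 4 explains why the original conditions on the order must be corrected, and Section 5 concludes. The complete proof of the two theorems is in Appendix A. Appendix B contains the counterexamples and is not used in that proof.

## 2. Hazard model using Bernstein polynomials

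Rescale time so that the cut-off point is $\tau=1$. Let $(T_i,C_i)$ be i.i.d. pairs of positive event and censoring times, with $T_i$ independent of $C_i$. The event time has hazard $h_0$ on $[0,1]$. The function $G(t)=\Pr(C_i\ge t)$ is continuous and otherwise arbitrary; it may vanish before time $1$. We observe
$$X_i=\min(T_i,C_i,1),\qquad \Delta_i=I(T_i\le C_i,\ T_i<1),\qquad i=1,\dots,n.$$

For a hazard $h$, write $H(t)=\int_0^t h$. Under $h$, an observation has density $p_h(x,\delta)=h(x)^\delta e^{-H(x)}$ with respect to a measure $\mu$ that depends only on $G$. The log-likelihood
$$\ell(h)=\sum_{i=1}^n\{\Delta_i\log h(X_i)-H(X_i)\}$$
is concave in $h$.

Let $g_k(t)=m\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}$ be the Beta$(k,m-k+1)$ density. For any fixed $L>0$, the sieve of Osman and Ghosh is
$$\Theta_m=\Big\{\sum_{k=1}^m\gamma_kg_k:\ 0\le\gamma_k\le L\Big\}.\tag{1}$$
Since $\sum_k g_k=m$, its members satisfy $0\le h\le Lm$. The order $m=m(n)$ is nonrandom, and $\hat h$ denotes any measurable maximizer of $\ell$ over $\Theta_m$. Uniqueness is not needed.

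## 3. Asymptotic properties

We work under the following conditions.

(I) Observation ends at the fixed finite time $\tau=1$.

(II) $h_0$ is continuous on $[0,1]$, and $h_0\ge\varepsilon$ for some $\varepsilon>0$.

(III) $h_0'$ is Hölder continuous with exponent $\alpha\in(0,1]$.

Conditions (II) and (III) are those of Osman and Ghosh, with $\alpha=1$ also allowed. Their condition (I) defines $\tau$ as the time at which the cumulative hazard becomes infinite. Under (II), however, a subject survives to $\tau$ with positive probability. We therefore read (I) as the end of follow-up, with survivors censored there.

The loss is the Hellinger distance between the laws of an observation,
$$d(h,h_0)^2=\int(\sqrt{p_h}-\sqrt{p_{h_0}})^2\,d\mu .$$
The exponents derived at the end of their Appendix A are
$$\kappa=\frac{2}{3+2\alpha},\qquad \eta_n=n^{-(1+\alpha)/(3+2\alpha)}.$$
We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

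**Theorem 1 (Consistency).** *Assume (I) and (II). If $m\to\infty$ and $m\log n=o(n^2)$, then $d(\hat h,h_0)\to0$ almost surely.*

**Theorem 2 (Rate of convergence).** *Assume (I)–(III). If $m\to\infty$ and $m\le n^2$, then almost surely*
$$d(\hat h,h_0)=O\Big((m\log m)^{-(1+\alpha)/2}+\frac{(m\log n)^{1/4}}{\sqrt n}\Big).\tag{2}$$
*In particular, if $m\asymp n^\kappa/\log n$, then $m=o(n^\kappa)$ and $d(\hat h,h_0)=O(\eta_n)$ almost surely. Hence $d(\hat h,h_0)=O_p(\eta_n)$.*

Both theorems are proved in Appendix A.

## 4. Choice of the order

Our conditions on $m$ are narrower than the printed ones, because the printed statements are false if they are read as covering every sequence of orders they allow.

The original rate theorem asks only that $m=o(n^\kappa)$, while the bias calculation in its proof uses $m\asymp n^\kappa$. The next result shows that neither condition is sufficient. It also shows that Theorem 2 covers every sequence of either kind for which the original claim is true.

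**Theorem 3 (Necessity of the order).** *Let $0<\alpha<1$ and $m=O(n^\kappa)$. Suppose that, with no censoring before time $1$, $d(\hat h,h_0)=O_p(\eta_n)$ for every $h_0$ satisfying (II) and (III). Then $m\asymp n^\kappa/\log n$.*

The original consistency theorem is stated "as $m,n\to\infty$". The theorem of Geman and Hwang on which it relies concerns orders that increase sufficiently slowly, and Theorem 1 supplies an explicit range. Some restriction is necessary, since the estimator can be inconsistent when $m$ grows fast enough. This fact and Theorem 3 are proved in Appendix B.

## 5. Conclusions and discussions

When $m$ grows like a power of $n$, the bound (2) has the familiar form $K^{-(1+\alpha)}+\sqrt{K/n}$ with $K\asymp\sqrt{m\log n}$. The constraints on the coefficients thus make a model with $m$ parameters behave like one with about $K$ parameters. This explains both the exponent $\kappa$ and the logarithm in the correct order.

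Like the theorems of Osman and Ghosh, our results concern one sample, a fixed cut-off time and a nonrandom order. We make no claim about regression models or a data-driven choice of $m$.

## Appendix A. Proofs of Theorems 1 and 2

Norms and inner products refer to Lebesgue measure on $[0,1]$. Positive constants $c,c_1,\dots$ do not depend on $m$ or $n$, and $n$ is taken sufficiently large.

Let $\varphi_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\varphi_j\|_\infty=\sqrt{2j+1}$. The Bernstein–Durrmeyer operator is
$$Mf=\frac1m\sum_{k=1}^m\langle f,g_k\rangle g_k .$$
By (1), $Mf\in\Theta_m$ whenever $0\le f\le Lm$. Moreover (Derriennic, 1981),
$$M\varphi_j=\lambda_j\varphi_j,\qquad \lambda_j=\prod_{i=1}^j\frac{m-i}{m+i},\qquad 0\le j<m.\tag{3}$$

To verify (3), note that $\langle t^j,g_k\rangle=k(k+1)\cdots(k+j-1)/\{(m+1)\cdots(m+j)\}$. Averaging over $k-1\sim\mathrm{Binomial}(m-1,t)$ shows that $Mt^j$ equals $\lambda_jt^j$ plus terms of lower degree. Since $M$ is symmetric, (3) follows.

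We have $(1+u)/(1-u)\ge e^{2u}$ on $[0,1)$ and $(1+u)/(1-u)\le e^{4u}$ on $[0,1/2]$. Therefore
$$\lambda_j\le e^{-j^2/m}\quad(j<m),\qquad \lambda_j^{-1}\le e^{4j^2/m}\quad(j\le m/2).\tag{4}$$

**Lemma 1.** *Let $m\le n^2$ and $K=\lceil4\sqrt{m\log n}\,\rceil$. For every $h\in\Theta_m$ there is a polynomial $q$ of degree at most $K$ with $h\le q\le h+1/n$.*

**Proof.** By (3), $\sum_k\langle g_k,\varphi_j\rangle^2=m\lambda_j$. The Cauchy–Schwarz inequality then gives $|\langle h,\varphi_j\rangle|\le Lm\sqrt{\lambda_j}$. By (4), deleting the terms with $K<j<m$ from the Legendre expansion of $h$ changes it uniformly by at most
$$m\cdot Lm\,e^{-K^2/(2m)}\sqrt{2m}\le\sqrt2\,Ln^{-3}\le\frac1{2n}.$$
Add $1/(2n)$ to the truncated expansion. ∎

We next set up the probabilistic step. Put
$$Y(t)=\#\{i:X_i\ge t\},\qquad y(t)=\Pr(X_1\ge t)=e^{-H_0(t)}G(t),\qquad \zeta=2\log n.$$
Let $a$ be the largest $t\in[0,1]$ with $ny(t)\ge8\zeta$. By continuity, $a>0$, and $ny(a)=8\zeta$ if $a<1$. The event
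$$\mathcal E=\{ny(t)/2\le Y(t)\le 2ny(t)\ \text{ for all }t\le a\}$$
has probability at least $1-2e^{-ny(a)/8}\ge1-2n^{-2}$. Indeed, $Y(t)/y(t)$ is a martingale on $[0,a]$, so Doob's inequality for its exponentials extends the two binomial Chernoff bounds at $t=a$ to the whole interval (cf. Wellner, 1978).

For bounded nonnegative functions on $[0,a]$, define
$$F(h)=\sum_{i:X_i\le a}\Delta_i\log\frac{h(X_i)}{h_0(X_i)}-\int_0^a(h-h_0)Y,\qquad Q(h)=\int_0^a(\sqrt h-\sqrt{h_0})^2\,Y,$$
$$\rho(h,v)^2=n\int_0^a(\sqrt h-\sqrt v)^2\,y,\qquad R(h)=\rho(h,h_0)^2 .$$
The function $F$ is concave, $\rho^2$ is convex in each argument, and $\rho$ satisfies the triangle inequality. On $\mathcal E$ we have $R/2\le Q\le2R$.

The variable $e^{F(h)}$ is the likelihood ratio of the hazard that equals $h$ up to time $a$ and $h_0$ afterwards. It therefore has mean one. Direct substitution gives
$$F(\sqrt{hh_0})=\frac{F(h)+Q(h)}2,\qquad F(h_0^2/h)=-F(h)-\int_0^a\frac{(h-h_0)^2}{h}\,Y .$$
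If $h\ge h_0/4$, then $(h-h_0)^2/h\le9(\sqrt h-\sqrt{h_0})^2$. Hence
$$E\,e^{\{F(h)+Q(h)\}/2}=1,\qquad\text{and}\qquad E\,e^{-F(h)-9Q(h)}\le1\ \text{ if }h\ge h_0/4.\tag{5}$$

**Lemma 2.** *Assume (I) and (II). Fix a linear space $V$ of continuous functions on $[0,a]$ of dimension at most $D$, a function $h^*\in V$ with $h^*\ge h_0/2$, and a number $r\ge200\{D+\zeta+R(h^*)\}$. With probability at least $1-5n^{-2}$, the event $\mathcal E$ occurs and*
$$F(q)\le F(h^*)-r/20\quad\text{for all nonnegative }q\in V\text{ with }R(q)\ge r.$$

**Proof.** The set $B=\{h\in V:h\ge0,\ R(h)\le r\}$ is convex and contains $h^*$. It is compact, because it is closed and $\int_0^a hy$ is bounded on it. Let $\pi$ be normalized Lebesgue measure on $B$, taken in its affine hull. For $h\in B$ put $\bar h=(h+h^*)/2$, so that $\bar h\in B$ and $\bar h\ge h_0/4$.

By (5) and Fubini's theorem, each of
$$\int e^{\{F(h)+Q(h)\}/2}\,d\pi(h),\qquad\int e^{-F(\bar h)-9Q(\bar h)}\,d\pi(h),\qquad e^{-F(h^*)-9Q(h^*)}$$
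has mean at most one. By Markov's inequality, with probability at least $1-5n^{-2}$ all three are at most $e^\zeta$ and $\mathcal E$ occurs. The rest of the argument is deterministic on this event. The last two bounds and Jensen's inequality give
$$\int F(\bar h)\,d\pi(h)\ge-\zeta-18r,\qquad F(h^*)\ge-\zeta-18R(h^*).\tag{6}$$

Take any $v\in B$ with $R(v)=r$, and set $w_h=0.99v+0.01\bar h$. The map $h\mapsto w_h$ sends $B$ onto a copy of itself, scaled by $1/200$ and contained in $B$. Changing variables,
$$\int e^{\{F(w_h)+Q(w_h)\}/2}\,d\pi(h)\le200^De^\zeta .$$
This copy is far from $h_0$. By convexity, $\rho(w_h,v)^2\le0.01\rho(\bar h,v)^2\le0.04r$. Thus $\rho(w_h,h_0)\ge0.8\sqrt r$ and $Q(w_h)\ge0.32r$. Jensen's inequality now gives
$$\int F(w_h)\,d\pi(h)\le11D+2\zeta-0.32r.\tag{7}$$

By concavity, $0.99F(v)\le F(w_h)-0.01F(\bar h)$. Integrating over $h$ and using (6) and (7), we get
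$$0.99\{F(v)-F(h^*)\}\le11D+3\zeta+18R(h^*)-0.14r\le-r/20 .$$

Finally, let $q\in V$ be nonnegative with $R(q)\ge r$. For some $\theta\in(0,1]$, the function $v=h^*+\theta(q-h^*)$ has $R(v)=r$. By concavity, $\theta\{F(q)-F(h^*)\}\le F(v)-F(h^*)\le-r/20$, which proves the claim. ∎

To pass from $R$ to $d$, put $A_h(t)=\int_0^t(\sqrt h-\sqrt{h_0})^2$. Then $\sqrt{p_hp_{h_0}}=p_{\sqrt{hh_0}}\,e^{-A_h(x)/2}$, and Fubini's theorem gives the familiar formula
$$d(h,h_0)^2=2\int\{1-e^{-A_h(x)/2}\}\,p_{\sqrt{hh_0}}\,d\mu=\int_0^1(\sqrt h-\sqrt{h_0})^2e^{-(H+H_0)/2}\,G .\tag{8}$$
If $a<1$, the part of the last integral over $(a,1]$ is at most $2G(a)$, since $(\sqrt h-\sqrt{h_0})^2\le h+h_0$. Using $G\le e^{H_0(1)}y$, we obtain in all cases
$$n\,d(h,h_0)^2\le e^{H_0(1)}\{R(h)+16\zeta\}.\tag{9}$$

**Lemma 3.** *Assume (I) and (II), and let $m\le n^2$. Let $h^*=h^*_n\in\Theta_m$ be nonrandom and converge uniformly to $h_0$. Then almost surely*
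$$d(\hat h,h_0)^2=O\Big(\|h^*-h_0\|_2^2+\frac{\sqrt{m\log n}+\log^2n}{n}\Big).$$

**Proof.** For large $n$ we have $h_0/2\le h^*\le2h_0$. On $\mathcal E$, at most $16\zeta$ subjects have $X_i>a$. The contribution of each to $\ell(\hat h)-\ell(h^*)$ from times after $a$ is at most $\log(2Ln^2/\varepsilon)+2\|h_0\|_\infty$. Since $\ell(\hat h)\ge\ell(h^*)$, it follows that $F(\hat h)\ge F(h^*)-c_1\log^2n$.

Let $\hat q$ be the polynomial that Lemma 1 assigns to $\hat h$. From $\hat h\le\hat q\le\hat h+1/n$ we get, on $\mathcal E$,
$$F(\hat q)\ge F(h^*)-c_1\log^2n-1,\qquad\rho(\hat q,\hat h)\le1 .$$

Apply Lemma 2 with $V$ spanned by $h^*$ and the polynomials of degree at most $K$, with $D=K+2$, and with
$$r=200\{D+\zeta+R(h^*)+c_1\log^2n\}.$$
As $r/20>c_1\log^2n+1$, we have $R(\hat q)<r$, and hence $R(\hat h)\le2r+2$, with probability at least $1-5n^{-2}$. Now use (9), the bound $R(h^*)\le n\|h^*-h_0\|_2^2/\varepsilon$, and the Borel–Cantelli lemma. ∎

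**Proof of Theorem 1 (Consistency).** Take
$$h^*=\frac1m\sum_{k=1}^m h_0\Big(\frac{k-1}{m-1}\Big)g_k,$$
the classical Bernstein polynomial of $h_0$. It lies in $\Theta_m$ for large $m$, and it converges uniformly to $h_0$ by Bernstein's theorem. The bound of Lemma 3 then tends to zero. ∎

For the rate we use a more accurate $h^*$.

**Lemma 4.** *Assume (II) and (III). Let $\beta_j=\langle h_0,\varphi_j\rangle$, $J=\lfloor\frac14\sqrt{\alpha m\log m}\rfloor$ and $h^*=\sum_{j\le J}\beta_j\varphi_j$. As $m\to\infty$, $h^*\to h_0$ uniformly, $\|h^*-h_0\|_2=O(J^{-1-\alpha})$, and eventually $h^*\in\Theta_m$.*

**Proof.** Under (III), Jackson's theorem provides for each $j\ge1$ a polynomial of degree at most $j$ within $cj^{-1-\alpha}$ of $h_0$ in the uniform norm (DeVore and Lorentz, 1993, Chapter 7). Hence $(\sum_{i>j}\beta_i^2)^{1/2}\le cj^{-1-\alpha}$, which gives the $L^2$ bound.

By the Cauchy–Schwarz inequality, $\sum_{j<i\le2j}|\beta_i|\,\|\varphi_i\|_\infty\le3cj^{-\alpha}$. Summing over dyadic blocks,
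$$\sum_{j\ge1}j^{\alpha/2}|\beta_j|\,\|\varphi_j\|_\infty<\infty.\tag{10}$$
In particular $h^*\to h_0$ uniformly.

For large $m$ we have $J\le m/2$, and (3) gives $h^*=Mf$ with $f=\sum_{j\le J}\lambda_j^{-1}\beta_j\varphi_j$. By (4), $\lambda_j^{-1}\le e^4$ for $j\le\sqrt m$, and $\lambda_j^{-1}\le m^{\alpha/4}\le j^{\alpha/2}$ for $\sqrt m<j\le J$. Also $\lambda_j\to1$ for each fixed $j$. By (10) and dominated convergence, $f\to h_0$ uniformly. So eventually $0\le f\le Lm$, and $h^*=Mf\in\Theta_m$. ∎

**Proof of Theorem 2 (Rate of convergence).** Lemmas 3 and 4 give (2) with an additional term $(\log n)/\sqrt n$. The second term of (2) absorbs it when $m\ge\log^3n$, and the first does otherwise.

If $m\asymp n^\kappa/\log n$, then $m\log m\asymp m\log n\asymp n^\kappa$. The two terms of (2) then have orders $n^{-\kappa(1+\alpha)/2}$ and $n^{\kappa/4-1/2}$, both of which equal $\eta_n$. ∎

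## Appendix B. Necessity of the restrictions on the order

Throughout this appendix $G=1$ on $[0,1]$.

**Proof of Theorem 3 (Necessity of the order).** Put $s=1+\alpha$. Let $K$ be as in Lemma 1, and let $\hat q$ be the polynomial it assigns to $\hat h$. It suffices to show that $K\asymp n^{\kappa/2}$.

Since $H\le2A_h+2H_0$, formula (8) gives $d(h,h_0)^2\ge e^{-3H_0(1)/2}\{1-e^{-A_h(1)}\}$. The assumed rate therefore implies
$$A:=A_{\hat q}(1)=O_p(\eta_n^2).\tag{11}$$

*Step 1: the order cannot be smaller.* Choose an even integer $b$ so large that $\pi^2\sum_{l\ge1}b^{-l(1-\alpha)}\le1$, and let
$$h_0(t)=2+\sum_{i\ge1}b^{-is}\cos(2\pi b^it).$$
Then $h_0\ge1$. Condition (III) holds because $\sum_ib^{-i\alpha}\min(1,b^iu)=O(u^\alpha)$.

Let $N$ be the smallest power of $b$ with $N\ge2K+4$, and put $\omega=1/(2N)$. Define $\mathcal Df(t)=f(t-\omega)-2f(t)+f(t+\omega)$. This operator multiplies $\cos(2\pi b^it)$ by $-4\sin^2(\pi b^i\omega)$. It annihilates the terms with $b^i>N$, and by the choice of $b$ the terms with $b^i<N$ contribute at most $N^{-s}$. Thus
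$$|\mathcal Dh_0(t)+4N^{-s}\cos(2\pi Nt)|\le N^{-s}.$$
For each $|v|\le\omega/3$, the values of $\mathcal Dh_0$ at the points $l\omega+v$, $l=2,\dots,2N-3$, therefore alternate in sign and have modulus at least $N^{-s}$.

Group these points into $N-2$ consecutive pairs. The polynomial $\mathcal D\hat q$ has degree at most $K$, so it takes strictly opposite signs on at most $K$ pairs. In at least $N/2$ pairs, then, one point has $|\mathcal D(h_0-\hat q)|\ge N^{-s}$. Integrating over $v$ gives
$$4\|h_0-\hat q\|_1\ge\int_\omega^{1-\omega}|\mathcal D(h_0-\hat q)|\ge N^{-s}/6 .$$
On the other hand, (11) and the Cauchy–Schwarz inequality give $\|h_0-\hat q\|_1\le A+2\sqrt{AH_0(1)}=O_p(\eta_n)$. As $N\asymp K$, we conclude that $K\ge cn^{\kappa/2}$.

*Step 2: the order cannot be larger.* Now take $h_0=1$, so that $y(t)=e^{-t}$, and write $\|u\|_y^2=\int_0^1u^2y$. A polynomial $u$ of degree at most $j$ satisfies, by its Legendre expansion,
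$$\|u\|_\infty\le(j+1)\|u\|_2\le2(j+1)\|u\|_y.\tag{12}$$
The assumption $m=O(n^\kappa)$ gives
$$K^3/n=O(n^{-\alpha\kappa}\log^{3/2}n),\qquad K\eta_n\to0.\tag{13}$$

The score $U(u)=\sum_i\{\Delta_iu(X_i)-\int_0^{X_i}u\}$ has mean zero and variance $n\|u\|_y^2$. Let $\psi_j$ be the orthonormal polynomials for $\|\cdot\|_y$, and put $Z_j=U(\psi_j)/\sqrt n$. These variables are uncorrelated, with mean zero and variance one. We bound $\ell(\hat h)-\ell(1)$ from both sides.

For the upper bound, let $u=\hat q-1$. By (12),
$$\|u\|_2^2\le A(4+2\|u\|_\infty)\le4A+2(K+1)A\|u\|_2 .$$
Hence $\|u\|_2=O_p(\eta_n)$ by (11) and (13). Since $\log(1+u)\le u$,
$$\ell(\hat h)-\ell(1)\le1+U(u)\le1+\sqrt n\,\|u\|_y\Big(\sum_{j\le K}Z_j^2\Big)^{1/2}=O_p(\sqrt{nK}\,\eta_n).\tag{14}$$

For the lower bound, let $J=\lfloor\frac14\sqrt{\alpha\kappa m\log n}\rfloor$. Then $J\asymp K$, and Step 1 shows that $J\le m/2$ eventually. Put $\psi=(\psi_0,\dots,\psi_J)^T$ and
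$$W=\sum_{j\le J}Z_j^2,\qquad\Gamma=\frac1n\sum_i\Delta_i\psi(X_i)\psi(X_i)^T .$$
We have $EW=J+1$ and $E\Gamma=I$, and (12) gives $|\psi(t)|\le2(J+1)$. Expanding second moments, with $\|\cdot\|_F$ the Frobenius norm,
$$\operatorname{Var}W\le2(J+1)+\frac{16(J+1)^3}{n},\qquad E\|\Gamma-I\|_F^2\le\frac{4(J+1)^3}{n}.$$
By (13), $W/J\to1$ and $\|\Gamma-I\|_F\to0$ in probability.

Set $v=(4\sqrt n)^{-1}\sum_{j\le J}Z_j\psi_j$. Then $U(v)=W/4$, and $\sum_i\Delta_iv(X_i)^2\le W/8$ with probability tending to one. By (3), $v=Mf$ for a polynomial $f$ of degree at most $J$. By (4), (12) and (13),
$$\|f\|_\infty\le(J+1)\,n^{\alpha\kappa/4}\|v\|_2=O_p\big(n^{\alpha\kappa/4}\sqrt{K^3/n}\big)=o_p(1).$$
So, with probability tending to one, $1+v=M(1+f)\in\Theta_m$ and $|v|\le1/2$. Using $\log(1+v)\ge v-v^2$, we obtain
$$\ell(\hat h)-\ell(1)\ge\ell(1+v)-\ell(1)\ge W/8\ge J/9$$
with probability tending to one. Comparison with (14) yields $K=O(n\eta_n^2)=O(n^{\kappa/2})$. ∎

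**Inconsistency for rapidly growing orders.** Take $h_0=1$. Fix $n$ and a sample in which some $X_i=1$, and let $m\to\infty$. Since $\ell(\hat h)\ge\ell(1)\ge-n$ and $\hat h\le Lm$, we have $\hat h(X_i)\ge(eLm)^{-n}$ at every observed event time. Thus, at the maximizer,
$$\frac{\partial\ell}{\partial\gamma_k}\le(eLm)^n\sum_i\Delta_ig_k(X_i)-1 .$$

Put $t_k=(k-1)/(m-1)$. Hoeffding's inequality gives $g_k(t)\le m\,e^{-2(m-1)(t-t_k)^2}$. For large $m$, the derivative is therefore negative, and $\hat\gamma_k=0$, whenever $t_k$ is at distance at least $m^{-1/4}$ from all event times. By the same bound, $\hat h(t)\to0$ at every $t$ that is not an event time. Fatou's lemma then gives $\liminf_m d(\hat h,h_0)^2\ge\Pr(\Delta_1=1)>0$.

The probability that some $X_i=1$ tends to one as $n\to\infty$. Consistency therefore fails if $m(n)$ grows sufficiently fast. ∎

## References

Birgé, L., Massart, P., 1993. Rates of convergence for minimum contrast estimators. Probability Theory and Related Fields 97, 113–150.

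Blum, A., Kalai, A., 1999. Universal portfolios with and without transaction costs. Machine Learning 35, 193–205.

Chen, J., Wu, Y., 2026. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N., 2026. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Derriennic, M.M., 1981. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. Journal of Approximation Theory 31, 325–343.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.

Geman, S., Hwang, C.-R., 1982. Nonparametric maximum likelihood estimation by the method of sieves. Annals of Statistics 10, 401–414.

Ghosal, S., 2001. Convergence rates for density estimation with Bernstein polynomials. Annals of Statistics 29, 1264–1280.

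Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Hundrieser, S., Manole, T., 2026. Minimax optimality of the NPMLE for Gaussian mixtures in Hellinger distance. Preprint, cited as described in Wang and Li (2026).

Kolmogorov, A.N., Tikhomirov, V.M., 1959. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk 14 (2), 3–86.

Newman, D.J., Rivlin, T.J., 1976. Approximation of monomials by lower degree polynomials. Aequationes Mathematicae 14, 451–455.

Osman, M., Ghosh, S.K., 2012. Nonparametric regression models for right-censored data using Bernstein polynomials. Computational Statistics and Data Analysis 56, 559–573.

Shen, X., Wong, W.H., 1994. Convergence rate of sieve estimates. Annals of Statistics 22, 580–615.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press, Cambridge.

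Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.M., 2019. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wang, X., Li, Z., 2026. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wellner, J.A., 1978. Limit theorems for the ratio of the empirical distribution function to the true distribution function. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 45, 73–88.
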